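# Sharp relative error tolerances for the proximal point method in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately the subproblems of the proximal point method must be solved under Rockafellar's relative error criterion, with no correction step. The operator is any maximal monotone operator on $\mathbb R^n$ that has a zero; no error bound is assumed. Suppose that $n\ge3$ and that the regularization parameters $\mu_k$ and the tolerances $\epsilon_k<1$ are nonincreasing. Then all bounded sequences of iterates converge, for all such operators, if and only if $\epsilon_k^2\sum_{i\le k}(\mu_k/\mu_i)^2$ is bounded. If also $\epsilon_k\to0$, the iterates are automatically bounded. In infinite dimensions the corresponding condition is $\sum_k\epsilon_k^2<\infty$. In $\mathbb R^n$, a constant tolerance $\theta$ gives iterates of finite length, from every starting point, when $\mu_{k+1}\le q\mu_k$ and $q+\theta^2<1$. For the self-adaptive rule $\mu_k=\beta\|g_k\|^\eta$ of Hager and Zhang, where $g_k$ is the operator value at the iterate, a constant tolerance in $(0,1)$ gives local convergence for all such operators ($n\ge 3$) if and only if $\eta\ge1$. The counterexamples use operators that are not gradients.

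**Keywords** Proximal point · Relative error · Monotone operator · Degenerate problems · Self-adaptive method

## 1 Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n$. This paper concerns the inclusion

$$0\in T(x),\tag{1.1}$$

whose solution set $X$ is assumed to be nonempty. Convex minimization, convex-concave saddle point problems and monotone variational inequalities have this form. The problem may be arbitrarily degenerate: $X$ may be a continuum, and $T$ may be as flat as one likes near $X$.

The proximal point method of Martinet [9] and Rockafellar [10] obtains $x_{k+1}$ by solving $0\in T(x)+\mu_k(x-x_k)$, where $\mu_k>0$. Under Rockafellar's relative error criterion, an approximate solution is accepted when there is a vector $g_{k+1}$ with

$$g_{k+1}\in T(x_{k+1}),\qquad \|g_{k+1}+\mu_k(x_{k+1}-x_k)\|\le\epsilon_k\mu_k\|x_{k+1}-x_k\|.\tag{1.2}$$

The tolerance $\epsilon_k\in[0,1)$ governs the cost of the subproblem. We ask how large it can be.

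Rockafellar [10] required $\sum_k\epsilon_k<\infty$, and Han and He [5] weakened this to $\sum_k\epsilon_k^2<\infty$. Solodov and Svaiter [11] showed that a constant tolerance can cause divergence in the plane. They restored convergence by adding a projection or an extragradient step [11, 12]. In infinite dimensions such a step is needed even for convex minimization [3].

There are also positive results for constant tolerances without a correction step. Humes and Silva [6] studied convex minimization by descent arguments. Hager and Zhang [4] combined a constant tolerance $\theta<1/\sqrt2$ and a decrease test (their criterion (C2)) with the self-adaptive rule $\mu_k=\beta\|\nabla f(x_k)\|^\eta$. They proved local convergence, with rates, when $f$ is smooth, locally convex and satisfies an error bound. Recent work on degenerate problems, such as [7], uses Hölderian error bounds. The method of [4] raises a different possibility: decreasing $\mu_k$ might by itself make large errors harmless.

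We show that in finite dimensions it does, and we find the exact relation between the two parameters. Suppose that $\mu_k$ and $\epsilon_k$ are nonincreasing and $n\ge3$. Theorem 5.3 states that every bounded sequence satisfying (1.2) converges to a solution, for every $T$, if and only if

$$\text{(C)}\qquad \sup_k\ \epsilon_k^2\sum_{i=0}^k\Big(\frac{\mu_k}{\mu_i}\Big)^2<\infty .$$

If (C) holds and $\epsilon_k\to0$, then every such sequence is bounded. Some instances of (C) follow.

| Regularization $\mu_k$ | Condition (C) |
|---|---|
| $(k+1)^{-a}$, $a\ge0$ | $\epsilon_k=O(k^{-1/2})$ |
| $\exp(-k^a)$, $0<a<1$ | $\epsilon_k=O(k^{-(1-a)/2})$ |
| $q^k$, $0<q<1$ | no restriction |

In an infinite-dimensional Hilbert space, the condition of Han and He cannot be weakened, however fast $\mu_k$ decreases (Proposition 5.5).

For a constant tolerance $\theta$, boundedness is not automatic. However, if $\mu_{k+1}\le q\mu_k$ with $q+\theta^2<1$, then Theorem 3.1 gives

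$$\sum_k\|x_{k+1}-x_k\|\le C(n,q,\theta)\operatorname{dist}(x_0,X)\tag{1.3}$$

from every starting point. Thus halving $\mu_k$ at each iteration removes the need for a correction step throughout the range $\theta<1/\sqrt2$ used in [4]. For the self-adaptive rule itself, $\eta=1$ is the exact threshold for local convergence on all monotone problems in $\mathbb R^n$, $n\ge3$ (Theorem 6.1).

We next compare (1.3) with earlier length estimates. Exact proximal sequences of a convex function are self-contracted, and so have finite length [1]. That result rests on the mean width argument of Manselli and Pucci [8]; see [2, 13] for extensions. For monotone operators there are no level sets, and the conclusion can fail. For $n\ge2$ and nonincreasing $\mu_k$, the exact iterates have finite length for every $T$ precisely when $\sum_{i\le k}(\mu_k/\mu_i)^2$ is bounded (Corollary 5.4).

The obstruction to convergence is slow rotation, during which the iterates travel far and accumulate errors while making little progress. In infinite dimensions, a new plane of rotation is available on every time scale. The main step of our analysis, Lemma 4.1, shows that monotonicity forces rotations on different time scales to be almost orthogonal, so only boundedly many fit into $\mathbb R^n$. We combine this with an auxiliary geometric inequality in the tradition of [8].

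Section 2 contains the preliminary estimates. Sections 3 and 4 treat constant and vanishing tolerances. Section 5 proves that (C) is necessary, and Sect. 6 analyzes the self-adaptive rule.

### 1.1 Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and conv is the convex hull. We write

$$\lambda_k=\frac1{\mu_k},\qquad t_k=\sum_{i=0}^k\lambda_i,\qquad s_k=\sum_{i=0}^k\lambda_i^2,\qquad d_k=\|x_{k+1}-x_k\|.$$

Condition (C) then says that $\epsilon_k\le A\lambda_k/\sqrt{s_k}$ for some constant $A$. A sequence is *exact* if it satisfies (1.2) with all tolerances zero. We use two standard facts: a maximal monotone operator has a closed graph, and a continuous monotone map defined on the whole space is maximal.

## 2 Preliminaries

Criterion (1.2) can be written as

$$\lambda_kg_{k+1}=x_k-x_{k+1}+e_k,\qquad\|e_k\|\le\epsilon_kd_k.\tag{2.1}$$

In particular, $(1-\epsilon_k)d_k\le\lambda_k\|g_{k+1}\|\le2d_k$. For every $y$,

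$$\|x_{k+1}-y\|^2+d_k^2=\|x_k-y\|^2-2\langle\lambda_kg_{k+1}-e_k,\,x_{k+1}-y\rangle.\tag{2.2}$$

The first lemma is the type of estimate that underlies the result of Han and He [5].

**Lemma 2.1** *Let $R_k,w_k\ge0$ and $\kappa_k\in[0,1)$ satisfy*

$$R_{k+1}^2+w_k^2\le R_k^2+2\kappa_kw_kR_{k+1},\qquad a\le k\le b.\tag{2.3}$$

*Then*

$$\max\{R_{k+1},w_k\}\le\frac{R_k}{\sqrt{1-\kappa_k^2}},\qquad R_{k+1}\le R_k+\kappa_kw_k.$$

*If also $\kappa_k\le1/2$ and $\sum_{k=a}^b\kappa_k^2\le c$, then $R_k\le e^cR_a$ for $a\le k\le b+1$, and $\sum_{k=a}^bw_k^2\le(2+4ce^{2c})R_a^2$.*

*Proof* Completing the square in (2.3) in two ways shows that both

$$(1-\kappa_k^2)R_{k+1}^2+(w_k-\kappa_kR_{k+1})^2\quad\text{and}\quad(1-\kappa_k^2)w_k^2+(R_{k+1}-\kappa_kw_k)^2$$

are at most $R_k^2$. This gives the first assertions. For the others, use $(1-\kappa^2)^{-1/2}\le e^{\kappa^2}$ for $\kappa\le1/2$, and sum the inequalities $w_k^2/2\le R_k^2-R_{k+1}^2+2\kappa_k^2R_{k+1}^2$. □

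The lemma applies in two situations.

(R1) Suppose that $\zeta\ge0$ and $\langle g_{k+1},x_{k+1}-y\rangle\ge-\zeta$ for $a\le k\le b$. By (2.2), inequality (2.3) holds with $w_k=d_k$, $\kappa_k=\epsilon_k$ and
$$R_k^2=\|x_k-y\|^2+2\zeta\sum_{i=k}^b\lambda_i .$$
For $y\in X$ we may take $\zeta=0$.

(R2) Suppose that $g_k\in T(x_k)$ and $\epsilon_k\le1/4$. Monotonicity and (2.1) give
$$\langle g_{k+1}-g_k,g_{k+1}\rangle\le2\epsilon_k\|g_{k+1}-g_k\|\,\|g_{k+1}\|.$$
This is (2.3) with $R_k=\|g_k\|$, $w_k=\|g_{k+1}-g_k\|$ and $\kappa_k=2\epsilon_k$.

The next two lemmas are geometric tools. The idea of measuring progress by an integral of support functions is due to Manselli and Pucci [8].

**Lemma 2.2** *For each $\alpha\in(0,1]$ there is a constant $C=C(n,\alpha)$ such that, for all $y_0,\dots,y_{N-1}\in\mathbb R^n$ and every nonempty compact convex set $K$,*

$$\sum_{i<N}\operatorname{dist}\big(y_i,\operatorname{conv}(K\cup\{y_l:i<l<N\})\big)\le\alpha\sum_{i<N-1}\|y_{i+1}-y_i\|+C\max_{i<N}\operatorname{dist}(y_i,K).$$

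*Proof* Let $y_N$ be the projection of $y_{N-1}$ onto $K$. Appending it adds at most $\max_i\operatorname{dist}(y_i,K)$ to the length. Let $h_i$ be the support function of $K_i=\operatorname{conv}(K\cup\{y_i,\dots,y_N\})$, so that $h_0\ge\dots\ge h_N$. Put $p_i=\operatorname{dist}(y_i,K_{i+1})$. Let $\nu_i$ be the unit vector pointing to $y_i$ from its projection onto $K_{i+1}$, with $\nu_i=0$ if $p_i=0$. Then

$$h_i(\nu_i)=\langle\nu_i,y_i\rangle=h_{i+1}(\nu_i)+p_i.\tag{2.4}$$

For an integer interval $I=[a,b)$, define $U(I)=\operatorname{conv}(\{0\}\cup\{\nu_i:i\in I\})$ and

$$P(I)=\sum_{i\in I}p_i,\qquad L(I)=\sum_{i\in I}\|y_{i+1}-y_i\|,\qquad\Delta(I)=\max_{u\in U(I)}(h_a-h_b)(u).$$

We have $P(I)\le L(I)$ and $\Delta(\{i\})\ge p_i$. Moreover, $\Delta$ increases with $I$ and never exceeds $\max_i\operatorname{dist}(y_i,K)$.

Call $I$ *$(m,\delta)$-flat* if all $\nu_i$, $i\in I$, lie within distance $\delta$ of one $m$-dimensional subspace. We prove by induction on $m$ that for each $\alpha\in(0,1]$ there are $\delta>0$ and $C$, depending only on $m$ and $\alpha$, such that

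$$P(I)\le\alpha L(I)+C\Delta(I)\quad\text{whenever $I$ is $(m,\delta)$-flat.}\tag{2.5}$$

The case $m=n$ gives the lemma. For $m=0$, the choice $\delta=1/2$ forces $P(I)=0$.

Let $\delta',C'$ be the constants for $m-1$ and $\alpha/4$. Suppose that $I=[a,b)$ is $(m,\delta)$-flat with respect to a subspace $V$, where $\delta\le\delta'/2$ will be chosen below. Let $\Pi$ be the orthogonal projection onto $V$.

Starting from the left, cut $I$ into shortest possible pieces that are not $(m-1,\delta')$-flat. This leaves a flat remainder, possibly empty. A piece $J$ becomes flat when its last index is removed, so

$$P(J)\le\tfrac\alpha4L(J)+(C'+1)\Delta(J).$$

Call a piece *heavy* if $P(J)>\alpha L(J)/2$. A heavy piece has $\Delta(J)\ge cL(J)>0$, where $c=\alpha/(4C'+4)$.

On $\Pi U(I)$ define the convex functions

$$\Phi_i(v)=\min\{h_i(u)-\langle u-v,y_i\rangle:\ u\in U(I),\ \Pi u=v\}.$$

Since $\|u-\Pi u\|\le\delta$ on $U(I)$, we have, for $a\le i\le j\le b$,

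$$\Phi_i-\Phi_j\ge-\delta L([i,j)),\qquad\Phi_a-\Phi_b\le\Delta(I)+\delta L(I).\tag{2.6}$$

Consider a heavy piece $J=[i,j)$, and write $L=L(J)$. There are $u^*\in U(J)$ and $y^*\in\{y_l:l\in J\}$ such that $h_j(u^*)\le\langle u^*,y^*\rangle-cL$. By (2.4) and convexity, $h_j(u)\le\langle u,y^*\rangle+L$ for all $u\in U(J)$. Hence

$$h_j(w)\le\langle w,y^*\rangle-cL/4\qquad\text{for all }w\in W:=\tfrac12u^*+\tfrac c4U(J)\subset U(I).$$

For $v\in\Pi W$ this gives $\Phi_j(v)\le\langle v,y^*\rangle+\delta L-cL/4$. Since $y^*\in K_i$, we also have $\Phi_i(v)\ge\langle v,y^*\rangle-\delta L$. Therefore

$$\Phi_i-\Phi_j+2\delta L\ge cL/4\quad\text{on }\Pi W.\tag{2.7}$$

Because $J$ is not $(m-1,\delta')$-flat, each proper subspace of $V$ is at distance at least $\delta'/2$ from some $\Pi\nu_l$, $l\in J$. Choosing $m$ such vectors successively shows that $\Pi W$ has $m$-dimensional volume at least $v_0=(c\delta'/8)^m/m!$.

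Use (2.7) and the first inequality in (2.6), sum over the pieces and the remainder, and integrate over $\Pi U(I)$, whose volume is at most $2^m$. By the second inequality in (2.6),

$$\frac{cv_0}4\sum_{J\text{ heavy}}L(J)\le2^m\big(\Delta(I)+3\delta L(I)\big).$$

For small $\delta$, the heavy pieces thus contribute at most $\alpha L(I)/2+2^{m+2}\Delta(I)/(cv_0)$ to $P(I)$. The other pieces and the remainder contribute at most $\alpha L(I)/2+C'\Delta(I)$. This proves (2.5). □

**Lemma 2.3** *Let $y_0,\dots,y_N\in\mathbb R^n$ and $D_m\ge\|y_{m+1}-y_m\|$ for $m<N$. Fix $B>1$, $c_0>0$ and an integer $r\ge1$. Call $m<N$ dominant if $D_l\le B^{l-m}D_m$ for $m\le l<N$. Suppose that every dominant $m$ satisfies*

$$\operatorname{dist}\big(y_m,\operatorname{conv}(\{0\}\cup\{y_l:m+r\le l\le N\})\big)\ge c_0D_m.\tag{2.8}$$

(i) *Then $\sum_mD_m\le C\max_m\|y_m\|$.*

(ii) *If also $D_l\le B_0^{\,l-m+1}\|y_m\|$ for all $m\le l<N$, where $1\le B_0<B$, then $\sum_mD_m\le C\|y_0\|$.*

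*The constants depend only on $n,B,c_0,r$ and, in* (ii), *on $B_0$.*

*Proof* For $1\le b\le N$, let $L_b=\sum_{m<b}D_m$, and let $G_b$ be the same sum restricted to dominant $m$. Put $Z_b=\operatorname{conv}(\{0\}\cup\{y_l:b+r\le l\le N\})$. Apply Lemma 2.2, with $K=Z_b$, to the dominant indices below $b$ in each residue class modulo $r$. By (2.8),

$$c_0G_b\le r\alpha L_b+rC(n,\alpha)\max_{m<b}\operatorname{dist}(y_m,Z_b).\tag{2.9}$$

For each $i<N$, let $l(i)$ maximize $B^{-l}D_l$ over $i\le l<N$. Then $l(i)$ is dominant and

$$D_i\le B^{\,i-l(i)}D_{l(i)}.\tag{2.10}$$

Summation gives $L_N\le BG_N/(B-1)$. Since $Z_N=\{0\}$, part (i) follows from (2.9) with $\alpha$ small.

For (ii) we may assume $y_0\ne0$. Put $\ell_b=\|y_0\|+L_b$, with $L_0=0$, and $Q=1+B_0$. Then $\|y_b\|\le\ell_b$ and $\ell_{b+1}\le Q\ell_b$. Choose an integer $h\ge1$ with $B_0(B_0/B)^h\le(B-1)/4$, and call $b$ *large* if $\ell_b>2Q^h\|y_0\|$.

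If $b$ is large, then $a=b-h$ is positive and $L_a\ge\ell_a/2$. For $i<a$ with $l(i)\ge b$, inequality (2.10) and the hypothesis of (ii) give

$$D_i\le B^{\,i-a}B_0(B_0/B)^h\ell_a.$$

These terms sum to at most $\ell_a/4$. The remaining terms of $L_a$ sum to at most $BG_b/(B-1)$. Hence $G_b\ge c_1\ell_b$ for a constant $c_1>0$. By (2.9) with $\alpha$ small, there is a point $z_b\in\{y_m:m<b\}$ such that

$$\operatorname{dist}(z_b,Z_b)\ge c_2\ell_b,$$

where $c_2>0$ is a constant. In particular, $c_2\ell_b\le\|z_b\|\le\ell_b$.

Suppose that $b$ and $b'$ are large and $\ell_{b'}\ge Q^r\ell_b/c_2$. Then $\|z_{b'}\|\ge Q^r\ell_b$. So $z_{b'}$ has index at least $b+r$, and $Z_b$ contains the segment $[0,z_{b'}]$. This segment contains $\|z_b\|z_{b'}/\|z_{b'}\|$, whence

$$\Big\|\frac{z_b}{\|z_b\|}-\frac{z_{b'}}{\|z_{b'}\|}\Big\|\ge c_2 .$$

The unit sphere contains at most $(3/c_2)^n$ points with this mutual separation. Since $\ell_b$ grows by at most the factor $Q$ at each step, $\ell_N/\|y_0\|$ is bounded by a constant. □

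## 3 Convergence analysis for constant tolerances

We begin with regularization parameters that decrease geometrically.

**Theorem 3.1** *Let $x_0,\dots,x_N$ satisfy* (1.2), *let $x^*\in X$, and suppose that:*

(G1) *$\epsilon_k\le\theta<1$ for $k<N$.*

(G2) *$\mu_l\le\Gamma q^{\,l-k}\mu_k$ for $k\le l<N$, where $0<q<1$ and $\Gamma\ge1$.*

*Then, with $C$ depending only on $n,\theta,q,\Gamma$,*

$$\sum_{k<N}d_k\le C\max_{k\le N}\|x_k-x^*\|.\tag{3.1}$$

*If $q+\theta^2<1$, then*

$$\sum_{k<N}d_k\le C\|x_0-x^*\|.\tag{3.2}$$

*An infinite sequence satisfying these assumptions has finite length and converges to a point of $X$, provided that it is bounded or that $q+\theta^2<1$.*

*Proof* Translate so that $x^*=0$. Choose $B>1$ with $qB^2<1$. If $q+\theta^2<1$, also arrange that $B>B_0:=(1-\theta^2)^{-1/2}$. We apply Lemma 2.3 with $y_m=x_m$ and $D_m=d_m$.

Let $m$ be dominant with $d_m>0$. For $m<l\le N$,

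$$\|g_l\|\le2\mu_{l-1}d_{l-1}\le2\Gamma(qB)^{l-1-m}\mu_md_m,\qquad\|x_{m+1}-x_l\|\le\frac{B^{\,l-m}}{B-1}d_m.$$

Monotonicity therefore gives

$$\langle g_{m+1},x_{m+1}-x_l\rangle\ge\langle g_l,x_{m+1}-x_l\rangle\ge-\frac{2\Gamma B}{B-1}(qB^2)^{l-1-m}\mu_md_m^2.$$

Fix $r$ so that the right side is at least $-\frac12(1-\theta)\mu_md_m^2$ when $l\ge m+r$. We also have $\langle g_{m+1},x_{m+1}\rangle\ge0$ and, by (2.1), $\langle g_{m+1},x_m-x_{m+1}\rangle\ge(1-\theta)\mu_md_m^2$. Thus

$$\langle g_{m+1},x_m-y\rangle\ge\tfrac12(1-\theta)\mu_md_m^2$$

for every $y$ in the convex hull in (2.8). Since $\|g_{m+1}\|\le2\mu_md_m$, condition (2.8) holds with $c_0=(1-\theta)/4$. This proves (3.1).

By (R1) and Lemma 2.1, $d_l\le B_0^{\,l-m+1}\|x_m\|$ for $l\ge m$. Lemma 2.3(ii) now gives (3.2). Finally, a sequence of finite length converges, and its limit lies in $X$ because $\|g_{k+1}\|\le2\mu_kd_k\to0$. □

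*Remark* Some relation between $q$ and $\theta$ is needed for boundedness. Identify $\mathbb R^2$ with $\mathbb C$, and put $\alpha=\arcsin\theta>0$ and $\phi=(\pi-\alpha)/2$. The map $T(x)=e^{i\phi}|x|^{-\gamma}x$, with $T(0)=0$, is monotone for small $\gamma>0$. Indeed, the symmetric part of its Jacobian is positive semidefinite when $\gamma^2\sin^2\phi\le4(1-\gamma)\cos^2\phi$. For small $\tau>0$, the number $z=1+\tau e^{i(\phi+\alpha)}$ has $|z|<1$. The unbounded sequence $x_k=z^{-k}$ satisfies (1.2) with $\epsilon_k=\theta$ and $\lambda_k=\tau|x_{k+1}|^\gamma\cos\alpha$, which grows geometrically.

## 4 Convergence analysis for vanishing tolerances

In this section the parameters satisfy:

(V1) $\epsilon_k$ is nonincreasing and tends to zero.

(V2) $s_k\to\infty$, and $\epsilon_k\le A\lambda_k/\sqrt{s_k}$ for all $k$, where $A\ge1$.

The $\mu_k$ need not be monotone. The letter $C$ denotes constants that depend only on $n$ and $A$.

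A *block* is a nonempty set of the form $\{k:\sigma^2\le s_k<4\sigma^2\}$, where the *scale* $\sigma$ is an integer power of 2. List the blocks in order as $I_1,I_2,\dots$, with scales $\sigma_j$. Then $\sigma_{j+1}\ge2\sigma_j$. For $k\in I_j$ put $\pi_k=\epsilon_k\lambda_k/\sigma_j$. By (V2),

$$\epsilon_k^2\le A\pi_k,\qquad M_j:=\sum_{k\in I_j}\pi_k\le4A,\qquad\sum_{k\in I_j}\epsilon_k^2\le4A^2.\tag{4.1}$$

The *error* and the *size* of a block are

$$E_j=\sum_{k\in I_j}\epsilon_kd_k,\qquad S_j=\max\Big\{\operatorname{diam}\{x_k,x_{k+1}:k\in I_j\},\ \sigma_j\max_{k\in I_j}\|g_{k+1}\|\Big\}.$$

If $\epsilon_k\le1/4$ on $I_j$, then

$$E_j\le2\sigma_j\sum_{k\in I_j}\pi_k\|g_{k+1}\|\le2M_jS_j.\tag{4.2}$$

For $0<\delta\le1/4$, a *$\delta$-stage* is a union of $p=\lceil2\log_2(1/\delta)\rceil$ consecutive blocks on which $k\ge1$ and $\epsilon_k\le\delta$. Its blocks other than the first are called *inner*. Its size $D$ is the maximum of the diameter of $\{x_k,x_{k+1}:k\text{ in the stage}\}$ and the sizes of its inner blocks.

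Estimate (4.2) allows every block to commit an error comparable to its size. The following lemma shows that only boundedly many blocks of a stage can do so, apart from negligible terms.

**Lemma 4.1** *For the inner blocks of a $\delta$-stage of size $D$, there are numbers $\rho_j\ge0$ such that*

$$E_j\le\rho_jS_j+C\delta^{1/4}D,\qquad\sum_j\rho_j\le C.$$

*Proof* We may assume $D>0$. Call an inner block *active* if $M_j\ge\delta^{1/4}$ and $S_j\ge\delta^{1/4}D$. For the other inner blocks, (4.2) allows $\rho_j=0$.

For an active block, let $\bar x_j$ and $\bar g_j$ be the averages of $x_{k+1}$ and $g_{k+1}$ with weights $\pi_k/M_j$, $k\in I_j$. Define

$$u_k=\frac{\sigma_jg_{k+1}}{S_j},\qquad z_k=\frac{x_{k+1}-\bar x_j}{S_j},\qquad H_j=\sum_{k\in I_j}\pi_ku_ku_k^{\mathsf T},\qquad h_j=\operatorname{tr}H_j.$$

Both $u_k$ and $z_k$ have norm at most one. By (4.1), (4.2) and the Cauchy-Schwarz inequality, $E_j\le C\sqrt{h_j}\,S_j$. It therefore suffices to prove that $\sum\sqrt{h_j}\le C$, where the sum is over active blocks. We will repeatedly use

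$$\sum_{k\in I_j}\epsilon_k\|e_k\|\le\delta E_j\le C\delta S_j.\tag{4.3}$$

*Step 1: velocities are controlled by positions.* We claim that, for $\|v\|\le1$,

$$v^{\mathsf T}H_jv\le C\Big(\sum_{l\in I_j}\pi_l\langle v,z_l\rangle^2\Big)^{1/2}+C\delta.\tag{4.4}$$

Write $I_j=\{a,\dots,b\}$, $\psi_l=\langle v,u_l\rangle$ and $\varphi_l=\langle v,z_l\rangle$, and set $\varphi_{a-1}=\langle v,x_a-\bar x_j\rangle/S_j$. All these numbers lie in $[-1,1]$. By (2.1) and (4.3),

$$v^{\mathsf T}H_jv=\sum_{l=a}^b\pi_l\psi_l^2\le\sum_{l=a}^b\epsilon_l\psi_l(\varphi_{l-1}-\varphi_l)+C\delta.$$

Sum by parts. Each boundary term is at most $\delta$, and by (V1) so is the total variation of $\epsilon_l$. Thus

$$v^{\mathsf T}H_jv\le\sum_{l=a}^{b-1}\epsilon_l\varphi_l(\psi_{l+1}-\psi_l)+C\delta.$$

By (R2), (4.1) and Lemma 2.1, $\sum_{l=a}^{b-1}\|u_{l+1}-u_l\|^2\le C$. The Cauchy-Schwarz inequality and $\epsilon_l^2\le A\pi_l$ now give (4.4).

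*Step 2: earlier velocities are almost orthogonal to later positions.* Let $y$ be any iterate of the stage. Multiply (2.2) by $\epsilon_k/2$ and sum over a block $I_j$. Since $\epsilon_k$ is nonincreasing,

$$\sigma_j\sum_{k\in I_j}\pi_k\langle g_{k+1},x_{k+1}-y\rangle\le\frac12\sum_{k\in I_j}\epsilon_k\big(\|x_k-y\|^2-\|x_{k+1}-y\|^2\big)+C\delta S_jD\le C\delta D^2\tag{4.5}$$

for every active block. Abel's inequality also gives $\|\sum_{k\in I_j}\epsilon_k(x_k-x_{k+1})\|\le\delta S_j$. Hence, by (2.1) and (4.3),

$$\|\bar g_j\|\le\frac{C\delta S_j}{M_j\sigma_j}\le\frac{C\delta^{3/4}S_j}{\sigma_j}.\tag{4.6}$$

Take active blocks $I_i$ and $I_j$ with $i<j$. Let $\mathbb E_k$ and $\mathbb E_l$ be the weighted averages over $k\in I_i$ and $l\in I_j$, and put $\mathbb E=\mathbb E_k\mathbb E_l$. By monotonicity,

$$F(k,l):=\langle g_{k+1}-g_{l+1},\,x_{k+1}-x_{l+1}\rangle\ge0.$$

Applying (4.5) to both blocks gives $\mathbb EF\le C\delta^{3/4}D^2/\sigma_i$. Direct expansion shows that

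$$\langle g_{k+1}-\bar g_i,\,x_{l+1}-\bar x_j\rangle+\langle g_{l+1}-\bar g_j,\,x_{k+1}-\bar x_i\rangle=\mathbb E_kF+\mathbb E_lF-F-\mathbb EF.$$

Because $F\ge0$, the right side has mean absolute value at most $4\,\mathbb EF$. Consequently,

$$\mathbb E|\langle g_{k+1},x_{l+1}-\bar x_j\rangle|\le4\,\mathbb EF+\|\bar g_i\|S_j+2S_iS_j/\sigma_j.$$

Multiply by $\sigma_i/(S_iS_j)$, and use (4.6) and $S_iS_j\ge\delta^{1/2}D^2$. We obtain

$$\mathbb E|\langle u_k,z_l\rangle|\le C\big(\delta^{1/4}+2^{\,i-j}\big).\tag{4.7}$$

*Step 3: counting dimensions.* Put $b_{ij}=\operatorname{tr}(H_iH_j)$. For $i<j$, apply (4.4) with $v=u_k$, multiply by $\pi_k$, and sum over $k\in I_i$. By (4.1), the Cauchy-Schwarz inequality and (4.7),

$$b_{ij}\le C\big(\mathbb E|\langle u_k,z_l\rangle|\big)^{1/2}+C\delta\le C\big(\delta^{1/8}+2^{-|i-j|/2}\big).$$

The last bound also holds for $i>j$ by symmetry, and for $i=j$ by (4.1). Hence, for each $i$,

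$$\sum_jb_{ij}^{1/4}\le C(p\,\delta^{1/32}+1)\le C.\tag{4.8}$$

Let $H=\sum_jH_j/\sqrt{h_j}$, where the sum is over active blocks with $h_j>0$. The $H_j$ are positive semidefinite, so $0\le b_{ij}\le h_ih_j$. Using $(\operatorname{tr}H)^2\le n\operatorname{tr}(H^2)$, we find

$$\Big(\sum_j\sqrt{h_j}\Big)^2\le n\sum_{i,j}\frac{b_{ij}}{\sqrt{h_ih_j}}\le n\sum_{i,j}b_{ij}^{1/4}(h_ih_j)^{1/4}\le n\sum_i\sqrt{h_i}\sum_jb_{ij}^{1/4}.$$

By (4.8), $\sum_j\sqrt{h_j}\le C$. □

It follows that the iteration is stable over a whole stage, with a constant independent of the number of blocks.

**Lemma 4.2** *There are $\delta^*>0$ and $C_1$, depending only on $n$ and $A$, with the following property. Let $\{a,\dots,b\}$ be a $\delta$-stage of size $D$, where $\delta\le\delta^*$. If $\zeta\ge0$ and $\langle g_{k+1},x_{k+1}-y\rangle\ge-\zeta$ for $a\le k\le b$, then*

$$D^2\le C_1^2\big(\|x_a-y\|^2+2\zeta t_b\big).$$

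*Proof* Define $R_k$ as in (R1), and renumber the blocks of the stage as $1,\dots,p$. Let $R^{(j)}$ be the maximum of $R_a$ and all $R_{k+1}$ with $k$ in the first $j$ blocks. Lemma 2.1 and (4.1) give

$$R^{(1)}\le CR_a,\qquad R^{(j)}\le R^{(j-1)}+E_j\quad(j\ge2).$$

We claim that $S_j\le CR^{(j-1)}$ for $j\ge2$. The diameter term is bounded by Lemma 2.1, since $\|x_k-y\|\le R_k$. For the other term, fix $k\in I_j$, and let $J$ consist of the indices $i\le k$ in $I_{j-1}\cup I_j$. Then

$$\sum_{i\in J}\lambda_i^2\ge\sigma_j^2-\sigma_{j-1}^2\ge\tfrac34\sigma_j^2.$$

By (R2) and Lemma 2.1, $\|g_{k+1}\|\le C\|g_{i+1}\|$ for $i\in J$. Applying Lemma 2.1 once more, now with (R1), gives

$$\sigma_j^2\|g_{k+1}\|^2\le C\sum_{i\in J}\lambda_i^2\|g_{i+1}\|^2\le C\sum_{i\in J}d_i^2\le C\big(R^{(j-1)}\big)^2.$$

This proves the claim.

By Lemma 4.1, $R^{(j)}\le(1+C\rho_j)R^{(j-1)}+C\delta^{1/4}D$ with $\sum\rho_j\le C$. Therefore

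$$D\le CR^{(p)}\le C\big(R_a+p\,\delta^{1/4}D\big).$$

Since $p\,\delta^{1/4}\to0$ as $\delta\to0$, the last term can be absorbed into the left side. □

**Theorem 4.3** *Suppose that* (V1) *and* (V2) *hold. Then every sequence satisfying* (1.2) *converges to a point of $X$, and $\sum_k\epsilon_kd_k<\infty$.*

*Proof* Translate so that $0\in X$. Replacing $\epsilon_k$ by $\max\{\epsilon_k,\,2^{-k-1}\min_{i\le k}\lambda_i/\sqrt{s_i}\}$, we may assume that all tolerances are positive. Put $B_0=C_1+1$ and $B=2B_0$. Fix a positive $\delta\le\min\{\delta^*,1/4\}$ such that

$$\delta B^2\le1,\qquad32A\delta B^2C_1^2\le1.\tag{4.9}$$

Let $a_0\ge1$ be the first index of some block, with $\epsilon_{a_0-1}\le\delta$. Given $a_m$, put $\delta_m=\epsilon_{a_m-1}$, and let $\{a_m,\dots,a_{m+1}-1\}$ be the $\delta_m$-stage that starts at $a_m$. Denote its size by $D_m$. Put $y_m=x_{a_m}$, and let $\hat\sigma_m$ be the scale of the block containing $a_m-1$. The definition of a stage gives

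$$\hat\sigma_{m+1}\ge\delta_m^{-2}\hat\sigma_m,\qquad\|g_{a_{m+1}}\|\le D_m/\hat\sigma_{m+1}.\tag{4.10}$$

By (V1) and (V2),

$$\epsilon_kt_k\le\sum_{i\le k}\epsilon_i\lambda_i\le A\sum_{i\le k}\frac{\lambda_i^2}{\sqrt{s_i}}\le2A\sqrt{s_k}.$$

Hence $\tau_m:=t_{a_{m+1}-1}\le4A\hat\sigma_{m+1}/\delta_{m+1}\le4A\delta\hat\sigma_{m+2}$. Together with (4.10), this yields

$$\tau_m\|g_{a_l}\|\le4A\delta^{\,l-m-1}D_{l-1}\qquad(l\ge m+2).\tag{4.11}$$

Fix $N$. We verify the hypotheses of Lemma 2.3 for $y_0,\dots,y_N$, with $r=2$. Lemma 4.2 with $y=0$ and $\zeta=0$ gives $D_m\le C_1\|y_m\|$. Thus $\|y_{m+1}\|\le B_0\|y_m\|$, and the growth condition in Lemma 2.3(ii) holds.

Let $m$ be dominant, let $k$ belong to stage $m$, and let $m+2\le l\le N$. Then

$$\|x_{k+1}-y_l\|\le\sum_{i=m}^{l-1}D_i\le2B^{\,l-m-1}D_m.$$

Monotonicity, (4.11) and (4.9) imply

$$\tau_m\langle g_{k+1},x_{k+1}-y_l\rangle\ge-8A(\delta B^2)^{l-m-1}D_m^2\ge-\frac{D_m^2}{4C_1^2}.$$

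The final bound remains true when $y_l$ is replaced by $0$, and hence when it is replaced by any $y$ in the convex hull in (2.8). Lemma 4.2 then gives

$$D_m^2\le C_1^2\|y_m-y\|^2+D_m^2/2.$$

So (2.8) holds with $c_0=1/(\sqrt2C_1)$.

Lemma 2.3(ii) bounds $\sum_{m<N}D_m$ independently of $N$. Since $D_m$ bounds the diameter of stage $m$, the iterates form a Cauchy sequence. By (4.10), $g_{a_m}\to0$, so the limit lies in $X$.

It remains to sum the errors. By Lemma 4.1, the inner blocks of stage $m$ contribute at most $CD_m$. Consider its first block, where $m\ge1$, and write $a=a_m$. The scale $\sigma$ of this block satisfies $\sigma\le\sqrt{s_a}\le2\hat\sigma_m+\lambda_a$. For $k$ in the block, (R2) and (4.10) give

$$\sigma\|g_{k+1}\|\le C\big(\hat\sigma_m\|g_a\|+\lambda_a\|g_{a+1}\|\big)\le C(D_{m-1}+D_m).$$

By (4.2), the error of this block is at most $C(D_{m-1}+D_m)$. These bounds are summable. □

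## 5 Sharpness

We first show that errors can turn a long path into a drift along the solution set.

**Lemma 5.1** *Let $\xi_k$ be an exact sequence for a maximal monotone operator $T_0$ with a zero on a Hilbert space. Suppose that $\sum_k\epsilon_k\|\xi_{k+1}-\xi_k\|=\infty$. Define $T(\xi,w)=T_0(\xi)\times\{0\}$ for $w\in\mathbb R^m$, $m\ge1$. For every $w_0$, there is a bounded sequence $(\xi_k,w_k)$ that satisfies* (1.2) *for $T$ and for which $w_k$ does not converge.*

*Proof* The sequence $\xi_k$ is bounded by (2.2). At step $k$, change the first coordinate of $w$ by $\pm\epsilon_k\|\xi_{k+1}-\xi_k\|$. Either sign satisfies (1.2). The increments are bounded and have infinite sum. We may therefore increase this coordinate until it exceeds 1, decrease it until it is negative, and repeat. □

Next we construct planar operators that rotate at different speeds on different annuli. Identify $\mathbb R^2$ with $\mathbb C$. For $\rho>0$, let $W_\rho(x)=0$ when $|x|\le\rho$, and otherwise let

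$$W_\rho(x)=\frac{h(\rho+ih)}{|x|^2}\,x,\qquad h=\sqrt{|x|^2-\rho^2}.$$

This map is continuous. If $g=W_\rho(x)$, then $x\in-ig+\rho\,\partial|\cdot|(g)$. The right side is a monotone operator of $g$, so $W_\rho$ is monotone. For $|x|>\rho$,

$$|W_\rho(x)|=h,\qquad\langle W_\rho(x),x\rangle=\rho h,\qquad\langle W_\rho(x),ix\rangle=h^2.$$

Given positive numbers with $\rho_0=1$, $\rho_j\le\rho_{j-1}/4$ and $\omega_{j+1}\le\omega_j/2$, define

$$T_0=\sum_{j\ge1}\omega_jW_{\rho_j}.\tag{5.1}$$

The map $T_0$ is continuous and monotone, and its only zero is the origin. The three identities above imply

$$|T_0(x)|\le2\omega_j\rho_{j-1},\quad\langle T_0(x),x\rangle\le2\omega_j\rho_j\rho_{j-1}\qquad\text{if }|x|\le\rho_{j-1},\tag{5.2}$$

$$|T_0(x)|\ge\frac{\langle T_0(x),ix\rangle}{|x|}\ge\frac{\omega_j\rho_{j-1}}4\qquad\text{if }|x|\ge\rho_{j-1}/2.\tag{5.3}$$

Along an exact sequence,

$$|x_k|^2-|x_{k+1}|^2=2\lambda_k\langle g_{k+1},x_{k+1}\rangle+\lambda_k^2|g_{k+1}|^2\ge0.\tag{5.4}$$

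For nonnegative weights $\epsilon_k$, put $A_k=s_k^{-1/2}\sum_{i\le k}\epsilon_i\lambda_i$. If $\epsilon_k$ and $\mu_k$ are nonincreasing, then $\epsilon_kt_k\le A_k\sqrt{s_k}$ and $s_k\le\lambda_kt_k$. Hence

$$\epsilon_k\le A_k\lambda_k/\sqrt{s_k}.\tag{5.5}$$

**Proposition 5.2** *Let $\epsilon_k\ge0$ and $\lambda_k>0$ satisfy $s_k\to\infty$ and $\sup_kA_k=\infty$. Then there is an operator of the form* (5.1) *whose exact sequence starting at $x_0=1$ has $\sum_k\epsilon_kd_k=\infty$.*

*Proof* Given $\rho_{j-1}$, choose $N_j$ with $\rho_{j-1}A_{N_j}\ge j$ and, if $j>1$, with $s_{N_j}\ge4s_{N_{j-1}}$. Set

$$\omega_j=\frac1{4\sqrt{s_{N_j}}},\qquad\rho_j=\frac{\rho_{j-1}\sqrt{s_{N_j}}}{4t_{N_j}}.$$

These numbers meet the requirements for (5.1), since $\sqrt{s_k}\le t_k$.

By (5.2) and (5.4), the steps $k\le N_j$ that end in the disk $|x|\le\rho_{j-1}$ decrease $|x|^2$ by a total of at most

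$$4\omega_j\rho_j\rho_{j-1}t_{N_j}+4\omega_j^2\rho_{j-1}^2s_{N_j}=\rho_{j-1}^2/2.$$

The first such step, if there is one, starts at a point with $|x|\ge\rho_{j-1}$. Hence $|x_{k+1}|\ge\rho_{j-1}/2$ for all $k\le N_j$. By (5.3),

$$\sum_{k\le N_j}\epsilon_kd_k\ge\frac{\omega_j\rho_{j-1}}4\sum_{k\le N_j}\epsilon_k\lambda_k=\frac{\rho_{j-1}A_{N_j}}{16}\ge\frac j{16}.$$

Since $j$ is arbitrary, the series diverges. □

We can now prove the characterization.

**Theorem 5.3** *Let $n\ge3$, and let $\mu_k>0$ and $\epsilon_k\in[0,1)$ be nonincreasing. The following are equivalent:*

(a) *For every maximal monotone operator on $\mathbb R^n$ with a zero, every bounded sequence satisfying* (1.2) *converges to a zero.*

(b) *Condition* (C) *holds.*

*If $\epsilon_k\to0$, the word "bounded" may be deleted from* (a). *The implication from* (b) *to* (a) *holds in every dimension $n\ge1$.*

*Proof* Since $\mu_k$ is nonincreasing, $s_k\to\infty$. If (C) fails, then $\sup_kA_k=\infty$ by (5.5). Proposition 5.2 and Lemma 5.1 show that (a) fails.

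Suppose that (C) holds. If $\epsilon_k\to0$, apply Theorem 4.3. Otherwise $\epsilon_k$ is bounded away from zero, and $s_k\le\Gamma^2\lambda_k^2$ for some $\Gamma>1$. With $q^2=1-\Gamma^{-2}$, we then have $s_{k-1}\le q^2s_k$. For $k\le l$, it follows that

$$\lambda_k\le\sqrt{s_k}\le q^{\,l-k}\sqrt{s_l}\le\Gamma q^{\,l-k}\lambda_l.$$

This is (G2), and Theorem 3.1 applies with $\theta=\epsilon_0$. □

**Corollary 5.4** *Let $n\ge2$ and let $\mu_k$ be nonincreasing. All exact sequences have finite length, for all maximal monotone operators on $\mathbb R^n$ with a zero, if and only if $\sum_{i\le k}(\mu_k/\mu_i)^2$ is bounded.*

*Proof* If the sums are bounded, then (G2) holds as above, and (3.2) applies with $\theta=0$. Otherwise, apply (5.5) and Proposition 5.2 with all weights equal to one. □

For infinite dimensions, we recall Rockafellar's theorem [10, Theorem 1]. Suppose that $T$ is maximal monotone with a zero on a Hilbert space, that $\mu_k$ is bounded, and that the distances from $x_{k+1}$ to $(I+\lambda_kT)^{-1}x_k$ are summable. Then $x_k$ converges weakly to a zero. Under (1.2), these distances are at most $\epsilon_kd_k$.

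**Proposition 5.5** *Let $\mu_k>0$ and $\epsilon_k\in[0,1)$ be nonincreasing. Statement* (a) *of Theorem 5.3 holds on $\ell^2$, with weak convergence, if and only if $\sum_k\epsilon_k^2<\infty$.*

*Proof* Sufficiency is essentially the result of [5]. Lemma 2.1 and (R1) give $\sum d_k^2<\infty$. Hence $\sum\epsilon_kd_k<\infty$, and Rockafellar's theorem applies.

Suppose that $\sum\epsilon_k^2=\infty$. Define $I_j$, $\sigma_j$ and $M_j$ as in Sect. 4. For $k\in I_j$ we have $A_k\le\sum_{m\le j}2^{m-j}M_m$. By (5.5) and Young's convolution inequality,

$$\sum_k\epsilon_k^2\le4\sum_j\Big(\sum_{m\le j}2^{m-j}M_m\Big)^2\le16\sum_jM_j^2.$$

So there is a nonnegative sequence $(r_j)\in\ell^2$ with $\sum r_jM_j=\infty$.

On complex $\ell^2$, regarded as a real Hilbert space, let $T_0$ multiply coordinate $j$ by $i/\sigma_j$. This operator is bounded and skew. Start the exact sequence at $(r_j)$. For $k\in I_j$, coordinate $j$ of $x_{k+1}$ has modulus

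$$r_j\prod_{m\le k}(1+\lambda_m^2/\sigma_j^2)^{-1/2}\ge e^{-2}r_j.$$

Thus $d_k\ge e^{-2}r_j\lambda_k/\sigma_j$, and $\sum\epsilon_kd_k\ge e^{-2}\sum r_jM_j=\infty$. Lemma 5.1 completes the proof. □

## 6 The self-adaptive method

Given $g_0\in T(x_0)$, the operator form of the rule of Hager and Zhang [4] is

$$\mu_k=\beta\|g_k\|^\eta,\qquad\epsilon_k=\theta,\tag{6.1}$$

where $\beta>0$, $\eta\ge0$ and $0<\theta<1$. The iteration stops if $g_k=0$.

**Theorem 6.1** *Consider sequences that satisfy* (1.2) *and* (6.1).

(a) *There are $c,C>0$, depending only on $n$ and $\theta$, with the following property. If $\eta\ge1$ and*
$$\beta\|g_0\|^{\eta-1}\operatorname{dist}(x_0,X)\le c,$$
*then the iterates converge to, or stop at, a point of $X$. Moreover,*
$$\sum_kd_k\le C\operatorname{dist}(x_0,X),\qquad\sum_k\frac{\|g_{k+1}\|}{\|g_k\|^\eta}\le2\beta C\operatorname{dist}(x_0,X).$$

(b) *If $0\le\eta<1$ and $n\ge3$, there is a continuous monotone operator on $\mathbb R^n$, whose zeros form a subspace $X$ of dimension $n-2$, such that every $x_0\notin X$ starts a bounded nonconvergent sequence.*

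*Proof* (a) Put $q=(1-\theta^2)/2$. Let $C$ be the constant in (3.2) for this $q$ and $\Gamma=1$, and set $c=q/(2C)$.

Suppose that $\|g_{i+1}\|\le q\|g_i\|$ for all $i<k$. Since $\eta\ge1$, we have $\mu_{i+1}\le q\mu_i$ for $i<k$. Theorem 3.1 with $N=k+1$ gives $\sum_{i\le k}d_i\le C\operatorname{dist}(x_0,X)$. Hence

$$\|g_{k+1}\|\le2\beta\|g_k\|^\eta d_k\le2Cc\,\|g_k\|=q\|g_k\|.$$

By induction these estimates hold for every $k$, and all assertions in (a) follow.

(b) Use (5.1) with $\rho_j=\rho_{j-1}^2/64$. Choose the $\omega_j$, subject to $\omega_{j+1}\le\omega_j/2$, so small that

$$(2\omega_j\rho_{j-1})^{1-\eta}\le\beta\rho_{j-1}^2/4.$$

Consider an exact sequence for $T_0$ with $\mu_k=\beta|g_k|^\eta$ and $x_0\ne0$. No iterate is zero. By (R2), $|g_k|$ and $\mu_k$ are nonincreasing. By (5.4), $d_k\to0$. Thus $g_k\to0$, and so $x_k\to0$.

Fix $j$ with $\rho:=\rho_{j-1}<|x_0|$. If $|x_{k+1}|\le\rho$, then (5.2) gives

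$$d_k\le|g_{k+1}|^{1-\eta}/\beta\le\rho^2/4\le\rho/4.\tag{6.2}$$

If also $|x_{k+1}|\ge\rho/2$, then (5.2) and (5.3) give $\langle g_{k+1},x_{k+1}\rangle\le8\rho_j|g_{k+1}|$. By (5.4),

$$|x_k|^2-|x_{k+1}|^2\le(16\rho_j+d_k)d_k\le\rho^2d_k/2.$$

By (6.2), the steps that end in the annulus $\rho/2\le|x|\le\rho$ take $|x|$ from above $\rho$ to below $3\rho/4$. Their total length is therefore at least $7/8$. There are infinitely many such annuli, and they are disjoint, so $\sum d_k=\infty$.

Now apply Lemma 5.1 with $\epsilon_k=\theta$. The added coordinates do not change $\|g_k\|$, so (6.1) is preserved. □

*Remark* For a convex function $f$ and $T=\partial f$, part (a) gives convergence of the iterates without the smoothness and error bound assumptions of [4, Theorem 4.2], and for every $\theta<1$. Unlike that theorem, it gives no rate for the distance to $X$. The restriction on the starting point can be removed by a safeguard. If $q+\theta^2<1$, the rule

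$$\mu_k=\min\{\beta\|g_k\|^\eta,\ q\mu_{k-1}\}\qquad(k\ge1)$$

gives convergence with finite length from every starting point, for every $\eta\ge0$, by Theorem 3.1.

## 7 Final discussion

For nonincreasing parameters and $n\ge3$, condition (C) describes exactly when all bounded inexact proximal sequences converge on monotone problems in $\mathbb R^n$. The sum $\sum_{i\le k}(\mu_k/\mu_i)^2$ roughly counts the iterations spent at the current level of regularization. The largest admissible tolerance is of the order of its inverse square root. In particular, a sufficiently fast geometric decrease of $\mu_k$ can replace the correction step of hybrid methods, and near $X$ the self-adaptive rule supplies such a decrease when $\eta\ge1$.

The necessity results concern the class of all monotone operators, and they do not assert that (C) is necessary for subdifferentials. The constants in our length bounds grow very rapidly with $n$, and we have not tried to optimize them. For a constant tolerance, the remark in Sect. 3 shows that boundedness requires some relation between $q$ and $\theta$. We do not know the weakest such relation.
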